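\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}

\begin{document}
\title{Asymptotically sharp lower bounds on the number of high-rank affine linear regions of ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hinz and van de Geer bound the number of affine linear regions of a ReLU network by bounding the histogram of their ranks. For $n$ inputs and $L$ layers of width $n$, their matrices allow $\lambda_k^L$ regions of rank at least $n-k$, where $k\le n/2$ and $\lambda_k=\sum_{j\le k}\binom nj$. The standard constructions fall short of $\lambda_k$ by a factor that is exponential in $k$. We show that the upper bound has asymptotically the right base. For every depth there is one network that has at least $\big((1-O(k/n))\lambda_k\big)^L$ such regions, simultaneously for all $k\le cn/\log n$. For $k=1$ we obtain $n^L$ regions against the bound $(n+1)^L$. For $k=\kappa n$ with small $\kappa$, the exponent per neuron is determined up to $e^{-c/\kappa}$. The construction rests on a perturbation lemma which lets the neurons that fold one group of coordinates also act as a skip connection for another group. A trace identity shows that networks which fold in every layer cannot exceed the base $\frac{n}{n+1}\lambda_k$ by folding.
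\end{abstract}

\section{Introduction}

A feed-forward network with ReLU activation functions is affine linear on each of finitely many convex regions, and the number of these regions is a common measure of its expressive power. Each region has a rank, namely that of the affine linear map computed on it. An inactive neuron can lower the rank, and no later layer can restore it.

Hinz and van de Geer~\cite{HG}, following Serra, Tjandraatmadja and Ramalingam~\cite{STR}, turned this observation into a matrix calculus. For layers of equal width $n$, they bound the histogram of the ranks by a column of the $L$-th power of a triangular matrix $B_n$. The diagonal of this matrix is the palindrome
\[
\lambda_0,\lambda_1,\lambda_2,\dots,\lambda_2,\lambda_1,\lambda_0,
\qquad \lambda_k=\sum_{j=0}^k\binom nj .
\]
Its first half is the familiar number of cells of a hyperplane arrangement in $\R^k$. Its second half has a different meaning: there, $\lambda_k$ bounds the growth per layer of the number of regions of rank at least $n-k$. We ask how far this second half can be improved.

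There is reason to expect a large improvement. The known networks with exponentially many regions fold their input in every layer, and every folded coordinate ties up a neuron that cannot be switched off on its own. Moreover, the matrix power assumes the worst case for all regions at once, which Hinz~\cite{H} identifies as a source of loss in every composition.

We show that very little is lost. Write $N_k$ for the number of regions of rank at least $n-k$. For every depth $L$ we construct a network with
\begin{equation}\label{eq:intro}
\Big(\big(1-\tfrac{2k}{n}-\tfrac{Ck^2}{n^2}\big)\lambda_k\Big)^L\le N_k\le\lambda_k^L
\qquad\text{for all }1\le k\le \frac{cn}{\log n},
\end{equation}
where $c,C>0$ are absolute constants. Hence no argument, inside or outside the framework of~\cite{HG}, can lower any of the last $cn/\log n$ diagonal entries by more than a factor $1-o(1)$. The main step is to reduce the number of tied-up neurons to one or two per layer, however many coordinates are folded.

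Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:existing} reviews the earlier bounds. Section~\ref{sec:construction} describes the construction, applies it and discusses its limits. Section~\ref{sec:summary} is a summary, and Appendix~\ref{sec:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and $\one$ for a vector of ones. The function $\sigma(x)=\max(0,x)$ acts on vectors coordinate-wise. Logarithms are natural, and $n\ge2$ throughout.

\subsection{One layer}

A \emph{layer of width $n$} is a map $h(x)=\sigma(Wx+b)$ from some $\R^d$ to $\R^n$. It has \emph{inactive set} $S\subseteq[n]$ at $x$ if
\[
(Wx+b)_j<0\ \text{ for }j\in S,\qquad (Wx+b)_j>0\ \text{ for }j\notin S.
\]
Both inequalities are strict. Near such a point, $h$ has linear part $D_SW$, where $D_S$ is the diagonal matrix with entries $0$ on $S$ and $1$ elsewhere.

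\subsection{Multiple layers}

A \emph{network} is a tuple $\mathbf h=(h_1,\dots,h_L)$ of layers $\R^n\to\R^n$ with weight matrices $W_1,\dots,W_L$. It \emph{attains} the pattern $\mathbf S=(S_1,\dots,S_L)$ if there is an input $x$ such that, for every $l$, the layer $h_l$ has inactive set $S_l$ at $h_{l-1}\circ\dots\circ h_1(x)$. These inputs form an open convex region, on which $h_L\circ\dots\circ h_1$ has linear part
\[
J_{\mathbf S}=D_{S_L}W_L\cdots D_{S_1}W_1 .
\]

\subsection{The number of regions of high rank}

\begin{definition}
For $0\le k<n$, let $N_k(\mathbf h)$ be the number of distinct matrices of rank at least $n-k$ among the $J_{\mathbf S}$ with $\mathbf S$ attained.
\end{definition}

We count only open regions with distinct linear parts. Our lower bounds therefore hold whether regions are defined through activation patterns or through the computed function. The dimension histogram of~\cite{HG} records $n-\max_l|S_l|$ in place of the rank. For lower bounds this makes no difference.

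\begin{lemma}\label{lem:generic}
Every network $\mathbf h$ has an arbitrarily small perturbation $\mathbf h'$ such that, for all $k<n$, the number $N_k(\mathbf h')$ is at least the number of patterns with $\max_l|S_l|\le k$ that $\mathbf h$ attains.
\end{lemma}

\section{Existing bounds on the number of regions}\label{sec:existing}

Index rows and columns by $0,\dots,n$. Column $d$ of the binomial bound matrix $B_n$ from~\cite{HG} is $\sum_{j=0}^d\binom nj e_{\min(d,n-j)}$, so its diagonal entry is $\lambda_{\min(d,n-d)}$. The upper tail sums of the rank histogram are bounded by those of $B_n^Le_n$. For $k\le n/2$, the entries of column $d$ with index at least $n-k$ sum to $\lambda_k$ if $d\ge n-k$, and to $0$ otherwise. The bound thus reads
\begin{equation}\label{eq:upper}
N_k(\mathbf h)\le\lambda_k^L .
\end{equation}
This can also be seen directly, because rank at least $n-k$ forces $|S_l|\le k$ in every layer. Approaching~\eqref{eq:upper} means that the input must be able to select the inactive neurons almost freely in each of arbitrarily many layers, although it has only $n$ coordinates.

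Sharper one-layer histograms were given in~\cite{H}. For $k\le n/3$, no such refinement affects~\eqref{eq:upper}. Indeed, the facet hyperplanes of a dual cyclic polytope of dimension at least $2k$ produce all inactive sets of size at most $k$ in a single layer~\cite{Gale}. The question is what survives composition.

Earlier lower bounds concern the total number of regions. They are exact for one input and widths at least three~\cite{Chen,STR}. For several inputs, Mont\'ufar et al.~\cite{MPCB} and Serra et al.~\cite{STR} fold each coordinate separately. We know of no stated lower bound for $N_k$. The best that we can extract from these constructions uses a three-neuron zigzag as in~\cite{STR}, for instance
\[
3\sigma(x)-2\sigma(x-1)+2\sigma(2-x)-\tfrac92 .
\]
At its four zeros, $2,1,0$ and $1$ neurons are inactive. With $n/3$ copies in each layer, the numbers of inactive neurons have generating polynomial $(1+z)^{2n/3}$. Together with Lemma~\ref{lem:generic}, this gives
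\begin{equation}\label{eq:old}
\max_{\mathbf h}N_k(\mathbf h)\ge\bigg(\sum_{j=0}^k\binom{2n/3}{j}\bigg)^L\qquad\text{if $3$ divides $n$}.
\end{equation}
The quotient of the bases in~\eqref{eq:old} and~\eqref{eq:upper} decays exponentially in $k$. For fixed $k$ it tends to $(2/3)^k$.

\section{Construction of the lower bounds}\label{sec:construction}

\subsection{Intuitive motivation}

To fold a coordinate, as in $|x|=2\sigma(x)-x$, one needs a rectified and a linear copy of it. A standard way to obtain the linear copy is to reserve a neuron that is always active, see for example~\cite{HS}. If a fixed fraction of the neurons is reserved, only an exponentially small fraction of the $k$-sets can be inactive.

Now suppose that the preactivation of a neuron, whenever it is negative, is extremely close to zero. This neuron contributes to the pattern, and yet it is almost linear. We can add a second signal to its input, much smaller than its positive values and much larger than its negative ones, and recover that signal from the output. We therefore split the layer into blocks that work on separate scales, and let each block carry the linear copy for the next one. Only the first block has to be reserved.

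\subsection{Formal description}

We start with a version of the folding argument of~\cite{MPCB}.

\begin{definition}
A \emph{folding} of width $n$ is a map $g:\R^d\to\R^d$ with $d\le n$ of the form $g(x)=U\sigma(Wx+b)+a$, where $W\in\R^{n\times d}$. It \emph{covers} $S\subseteq[n]$ if it has a zero at which the inactive set is $S$ and the Jacobian $UD_SW$ is invertible.
\end{definition}

\begin{lemma}\label{lem:stack}
If a folding of width $n$ covers every set of a family $\mathcal F$, then for every $L$ some network attains all patterns in $\mathcal F^L$.
\end{lemma}

We obtain foldings from square matrices. Below, $A_{SS}$ is the principal submatrix indexed by $S$.

\begin{definition}\label{def:adm}
A set $S\subseteq[p]$ is \emph{admissible} for $A\in\R^{p\times p}$ if $A_{SS}$ is invertible and some $u\in\R^p$ satisfies
\[
u_j>0,\ (Au)_j=1\quad\text{for }j\in S,\qquad
u_j=0,\ (Au)_j<1\quad\text{for }j\notin S .
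\]
The empty set is always admissible. We put $F_A(z)=\sum_{S\text{ admissible}}z^{|S|}$.
\end{definition}

These sets are the supports of the nondegenerate solutions of a linear complementarity problem~\cite{CPS}. The link to a single layer requires a strong condition on the matrix.

\begin{lemma}\label{lem:projection}
If $A\in\R^{n\times n}$ satisfies $A^2=-A$, then some folding of width $n$ covers all admissible sets of $A$.
\end{lemma}

A matrix with $A^2=-A$ has nonpositive trace, whereas $\{j\}$ can be admissible only if $A_{jj}>0$. Natural matrices with many admissible sets are therefore far from satisfying the condition. However, admissibility survives small perturbations and positive scalings of the columns, and these two operations together are enough.

\begin{definition}
Square matrices $A_1,\dots,A_T$ of sizes $p_1,\dots,p_T$ satisfy the \emph{chain condition} if there are integers $m_t\ge\operatorname{rank}A_t$ with
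\[
m_1=0\qquad\text{and}\qquad m_t+m_{t+1}\le p_t\quad\text{for }1\le t<T .
\]
\end{definition}

In terms of the motivation, block $t$ has room for its own $m_t$ coordinates and for the $m_{t+1}$ coordinates of the next block. The zero block $A_1$ consists of the reserved neurons.

\begin{lemma}\label{lem:chain}
If $A_1,\dots,A_T$ satisfy the chain condition, then arbitrarily close to $\diag(A_1,\dots,A_T)$ there is a matrix $\tilde A$ such that $(\tilde A\Delta)^2=-\tilde A\Delta$ for some positive diagonal matrix $\Delta$.
\end{lemma}

\begin{example}
Let $A_1=(0)$ and $A_2=A_3=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. Put $\Delta=\diag(\eps^{-4},\eps^{-2},\eps^{-2},1,1)$ and
\[
X=\begin{pmatrix}\eps&0\\1&\eps\\-1&\eps\\0&1\\0&-1\end{pmatrix},\qquad
Y=\begin{pmatrix}-2\eps-\eps^3&1&-1&0&0\\0&-\frac32\eps&-\frac32\eps&1&-1\end{pmatrix}.
\]
Then $\tilde A=XY$ tends to $\diag(A_1,A_2,A_3)$ as $\eps\to0$. Since $Y\Delta X=-I$, we have $(\tilde A\Delta)^2=-\tilde A\Delta$.
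\end{example}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $A_1,\dots,A_T$ satisfy the chain condition and have total size $n$. Let $a_k$ be the sum of the coefficients of $z^0,\dots,z^k$ in $F_{A_1}(z)\cdots F_{A_T}(z)$. Then for every $L\ge1$ there is a network $\mathbf h$ with $L$ layers of width $n$ such that
\[
N_k(\mathbf h)\ge a_k^L\qquad\text{for all }k<n .
\]
\end{theorem}

\subsection{Applications}

We apply Theorem~\ref{thm:main} to two choices of blocks. The first gives explicit numbers for every width, and the second gives~\eqref{eq:intro}.

\subsubsection{Using pairs of neurons}

Take $A_1=(0)$, followed by $\lfloor(n-1)/2\rfloor$ copies of $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ and, for even $n$, a final block $(1)$. The chain condition holds with $m_t=1$ for $t\ge2$. The three kinds of blocks have polynomials $1$, $1+2z$ and $1+z$.

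\begin{corollary}\label{cor:pairs}
For all $n\ge2$ and $L\ge1$,
\[
n^L\le\max_{\mathbf h}N_1(\mathbf h)\le(n+1)^L .
\]
For $n=2r+1$, one network satisfies $N_k(\mathbf h)\ge\big(\sum_{j\le k}2^j\binom rj\big)^L$ for all $k\le r$.
\end{corollary}

Table~\ref{tab:bases} compares these bases with the earlier ones.

\begin{table}[ht]
\centering
\begin{tabular}{|l|r|r|r|r|}
\hline
$k$&1&2&3&4\\\hline
zigzags, equation~\eqref{eq:old}&23&254&1794&9109\\\hline
Corollary~\ref{cor:pairs}&33&513&4993&34113\\\hline
upper bound $\lambda_k$&34&562&6018&46938\\\hline
\end{tabular}
\caption{Bases of the bounds on $N_k$ for width $n=33$.}\label{tab:bases}
\end{table}

\subsubsection{Using nearly orthogonal vectors}

Pairs cease to be efficient when $k$ is of order $\sqrt n$, because a random $k$-set then often contains a whole pair. We need blocks that tolerate more inactive neurons. The next lemma combines the coherence argument from sparse recovery~\cite{Fuchs,Tropp} with the polynomial designs of Kautz and Singleton~\cite{KS} and DeVore~\cite{DeVore}.

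\begin{lemma}\label{lem:gram}
For every power of two $q\ge8$ there is a matrix $G_q$ of size $5q^2$ and rank at most $q^2$ for which all sets of size at most $q/4$ are admissible. These sets are also admissible for every principal submatrix of $G_q$ that contains them.
\end{lemma}

A block $G_q$ has room for the coordinates of $G_{2q}$. The blocks can therefore grow geometrically, starting from a bounded number of reserved neurons.

\subsubsection{Asymptotic setting}

\begin{theorem}\label{thm:asymptotic}
There are absolute constants $c,C>0$ such that the following holds for all $n\ge2$ and $L\ge1$.
\begin{enumerate}
\item[(a)] There is a network $\mathbf h$ that satisfies, for all $1\le k\le cn/\log n$,
\[
N_k(\mathbf h)\ge\bigg(\Big(1-\frac{2k}{n}-\frac{Ck^2}{n^2}\Big)\lambda_k\bigg)^L .
\]
\item[(b)] For every $1\le k\le cn$ there is a network $\mathbf h$ with
\[
N_k(\mathbf h)\ge\Big(\tfrac12\exp\big(-ne^{-cn/k}\big)\,\lambda_k\Big)^L .
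\]
\end{enumerate}
\end{theorem}

Let $H(\kappa)=-\kappa\log\kappa-(1-\kappa)\log(1-\kappa)$. For fixed $\kappa\in(0,c]$ and $k=\lfloor\kappa n\rfloor$, part~(b) and~\eqref{eq:upper} give
\[
H(\kappa)-e^{-c/\kappa}-o(1)\le\frac1{nL}\log\max_{\mathbf h}N_k(\mathbf h)\le H(\kappa)
\qquad(n\to\infty),
\]
uniformly in $L$. The gap vanishes faster than every power of $\kappa$. The gap left by~\eqref{eq:old} is linear in $\kappa$.

\subsubsection{Discussion}

Two further statements put the remaining loss into context. First, a small depth causes no loss at all. Here no folding is needed, and Gale's argument for the neighborliness of cyclic polytopes~\cite{Gale} suffices.

\begin{proposition}\label{prop:shallow}
If $2kL\le n$, then $\max_{\mathbf h}N_k(\mathbf h)=\lambda_k^L$.
\end{proposition}

That construction spends two input dimensions on every inactive neuron, which limits its depth. Foldings reuse the same dimensions in every layer, but they always miss some sets.

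\begin{proposition}\label{prop:trace}
For $1\le k\le n$, a folding of width $n$ covers at most $\frac n{n+1}\lambda_k$ sets of size at most $k$.
\end{proposition}

Thus, among all bounds obtainable from Lemma~\ref{lem:stack}, the base $n$ in Corollary~\ref{cor:pairs} is optimal. For fixed $k$, the relative loss of order $1/n$ in Theorem~\ref{thm:asymptotic}(a) is optimal in the same sense.

\subsubsection{Further improvements}

Proposition~\ref{prop:trace} concerns foldings by a single layer. We do not know whether arbitrary networks must lose a factor $1-\Omega(1/n)$ per layer as $L\to\infty$. We also do not know whether the term $ne^{-cn/k}$ is necessary. Finally, our bounds do not match~\eqref{eq:upper} near $k=n/2$, where the diagonal of $B_n$ is largest. For odd $n$ and $k=(n-1)/2$, Corollary~\ref{cor:pairs} gives the base $3^{(n-1)/2}$ against $\lambda_k=2^{n-1}$. In particular, we do not determine the growth of the total number of regions.

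\section{Summary}\label{sec:summary}

Every sequence of blocks that satisfies the chain condition yields networks of arbitrary depth in which the inactive sets can be chosen independently in all blocks and all layers. We drew three conclusions about the matrix $B_n$ of Hinz and van de Geer.
\begin{enumerate}
\item The growth rate $n+1$ for regions of rank at least $n-1$ cannot be lowered below $n$.
\item For $k\le cn/\log n$, the growth rate $\lambda_k$ for regions of rank at least $n-k$ is correct up to a factor $1-O(k/n)$. One network shows this for all these $k$.
\item For $k=\kappa n$ with $\kappa\le c$, the exponent per neuron is correct up to $e^{-c/\kappa}$.
\end{enumerate}

\appendix
\section{Proofs and intermediate results}\label{sec:proofs}

\subsection{Basic facts for multiple layers}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
Choose one input for each attained pattern. The finitely many strict inequalities at these inputs persist under small perturbations, so all these patterns remain attained.

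Consider a pattern with $S_l\ne[n]$ for all $l$, and regard $J_{\mathbf S}$ as a polynomial in the weights. For suitable permutation matrices $W_l$ it has rank $n-\max_l|S_l|$. Hence one of its minors of that size is a nonzero polynomial.

The sum of the entries of $J_{\mathbf S}$ has one monomial for every path from an input coordinate through active neurons of all layers. Every active neuron lies on such a path, so this polynomial determines $\mathbf S$.

Outside a proper algebraic subset of the weight space, the matrices $J_{\mathbf S}$ of all these patterns are therefore pairwise distinct and have rank $n-\max_l|S_l|$. Choose $\mathbf h'$ near $\mathbf h$ outside this subset.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stack}]
For $S\in\mathcal F$, choose an open ball $O_S$ around the corresponding zero, small enough that the inactive set is $S$ on all of it. Then $g(O_S)$ is a neighborhood of $0$. For a sufficiently large number $\Lambda$ we have
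\[
\Lambda g(O_S)\supseteq O_{S'}\qquad\text{for all }S,S'\in\mathcal F .
\]
Given $(S_1,\dots,S_L)\in\mathcal F^L$, pick $x_L\in O_{S_L}$. Going backwards, pick $x_l\in O_{S_l}$ with $\Lambda g(x_l)=x_{l+1}$. Let $P:\R^n\to\R^d$ be a linear surjection, and define
\[
h_1(x)=\sigma(WPx+b),\qquad h_l(y)=\sigma\big(\Lambda W(Uy+a)+b\big)\quad\text{for }l\ge2 .
\]
At an input with $Px=x_1$, the preactivation of layer $l$ is $Wx_l+b$ by induction. So the pattern is attained.
\end{proof}

\subsection{Results for the derivation of the main result}

\begin{proof}[Proof of Lemma~\ref{lem:projection}]
Let $E=\ker A$. Since $A(I+A)=0$, the formula
\[
g(x)=(I+A)\big(\sigma(\one+x)-\one\big)
\]
defines a map $E\to E$. In a basis of $E$ it is a folding of width $n$.

Let $S$ be admissible with vector $u$, and put $x=-(I+A)u\in E$. The vector $\one+x=(\one-Au)-u$ is negative on $S$ and positive elsewhere, and $\sigma(\one+x)=\one-Au$. Hence the inactive set at $x$ is $S$, and $g(x)=-(I+A)Au=0$.

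For $\xi\in E$, let $\eta=\xi-D_S\xi$ be its part supported on $S$. The Jacobian at $x$ maps $\xi$ to
\[
(I+A)(\xi-\eta)=\xi-\eta-A\eta .
\]
If this vector is zero, its coordinates in $S$ give $A_{SS}\eta_S=0$. Then $\eta=0$, and so $\xi=0$. The Jacobian is therefore invertible on $E$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Write $A_t=X_tY_t$ with $X_t\in\R^{p_t\times m_t}$ and $Y_t\in\R^{m_t\times p_t}$. These factors are empty when $m_t=0$. For $t<T$ we have $m_t\le p_t$, so $\det(Y_tX_t)$ is a nonzero polynomial in the entries of the factors. After an arbitrarily small perturbation we may assume that $Y_tX_t$ is invertible for all $t<T$. Then
\[
\R^{p_t}=\im X_t\oplus\ker Y_t,\qquad \dim\ker Y_t=p_t-m_t\ge m_{t+1}.
\]
For $2\le t\le T$, choose $X_t'\in\R^{p_{t-1}\times m_t}$ with independent columns in $\ker Y_{t-1}$. Choose a left inverse $Y_t'$ of $X_t'$ that vanishes on $\im X_{t-1}$. Thus
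\begin{equation}\label{eq:orth}
Y_{t-1}X_t'=0,\qquad Y_t'X_{t-1}=0,\qquad Y_t'X_t'=I .
\end{equation}

For $0<\eps\le1$, put $Z_t=-Y_tX_t-\eps^{2(T-t)}I$. Define block matrices $X$, $Y$ and $\Delta$ by
\[
X_{t,t}=X_t,\quad X_{t-1,t}=\eps X_t',\qquad
Y_{t,t}=Y_t,\quad Y_{t,t-1}=\eps Z_tY_t',\qquad
\Delta_{t,t}=\eps^{2(t-T)}I_{p_t},
\]
with all other blocks zero. The product $Y\Delta X$ is block tridiagonal. Its blocks at $(t-1,t)$ and $(t,t-1)$ are multiples of $Y_{t-1}X_t'$ and $Z_tY_t'X_{t-1}$, which vanish by~\eqref{eq:orth}. Its first diagonal block is empty, and for $t\ge2$ the diagonal block is
\[
\eps^{2(t-T)}Y_tX_t+\eps^{2(t-1-T)}\eps^2Z_tY_t'X_t'
=\eps^{2(t-T)}(Y_tX_t+Z_t)=-I .
\]
So $Y\Delta X=-I$. For $\tilde A=XY$ it follows that
\[
(\tilde A\Delta)^2=X(Y\Delta X)Y\Delta=-\tilde A\Delta .
\]
The matrices $Z_t$ stay bounded as $\eps\to0$. Hence $\tilde A$ tends to $\diag(X_1Y_1,\dots,X_TY_T)$.
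\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal F$ be the family of admissible sets of $\diag(A_1,\dots,A_T)$. These are exactly the unions of one admissible set from each block, so $\mathcal F$ has $a_k$ members of size at most $k$.

In Definition~\ref{def:adm}, the vector $u_S=A_{SS}^{-1}\one$ depends continuously on $A$, and the remaining conditions are strict inequalities. All sets of $\mathcal F$ are therefore admissible for the matrix $\tilde A$ of Lemma~\ref{lem:chain}, provided that it is chosen close enough. Replacing $u$ by $\Delta^{-1}u$ shows that they are admissible for $\tilde A\Delta$ as well. Now apply Lemmas~\ref{lem:projection}, \ref{lem:stack} and~\ref{lem:generic} in this order.
\end{proof}

\subsection{Analysis of the asymptotic setting}

\begin{proof}[Proof of Lemma~\ref{lem:gram}]
There are $q^3\ge5q^2$ polynomials of degree at most two over the field $\mathbb F_q$. Choose $5q^2$ of them. Let $G=G_q$ be the Gram matrix of the indicator vectors of their graphs in $\mathbb F_q^2$, each scaled to unit length. Its rank is at most $q^2$. Two distinct graphs share at most two points, so the off-diagonal entries lie in $[0,2/q]$.

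Let $|S|\le q/4$. The off-diagonal entries in each row of $G_{SS}$ sum to less than $1/2$. Hence $G_{SS}$ is invertible, and $u_S=G_{SS}^{-1}\one$ satisfies $\|u_S\|_\infty<2$. For every index $j$,
\[
\Big|\sum_{i\in S\setminus\{j\}}G_{ji}u_i\Big|<\frac q4\cdot\frac2q\cdot2=1 .
\]
For $j\in S$ this gives $u_j>0$, and for $j\notin S$ it gives $(Gu)_j<1$. Passing to a principal submatrix that contains $S$ only removes conditions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asymptotic}]
\emph{The blocks.} Let $Q\ge8$ be a power of two, to be chosen below. Let $K$ be the Gram matrix of $66$ distinct unit vectors in $\R^2$. Its diagonal entries are $1$ and its other entries are smaller than $1$, so all singletons are admissible. Consider the sequence
\[
0_{2\times2},\ K,\ G_8,\ G_{16},\ \dots,\ G_Q,\ G_Q,\ G_Q,\ \dots
\]
with the rank bounds $0,2,8^2,16^2,\dots,Q^2,Q^2,\dots$. Stop when the total size reaches $n$, and replace the last block by a principal submatrix if necessary. The chain condition holds because
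\[
0+2\le2,\qquad 2+64\le66,\qquad q^2+(2q)^2\le5q^2 .
\]

Give these blocks the capacities $0$, $1$ and $q/4$ respectively. A set $S\subseteq[n]$ \emph{overloads} a block if it has more elements in that block than the capacity. By Lemma~\ref{lem:gram}, the number $a_k$ in Theorem~\ref{thm:main} is at least the number of sets of size at most $k$ that overload no block.

\emph{The probability of an overload.} Put $\kappa=k/n$ and assume
\begin{equation}\label{eq:Q}
150\,Q\kappa\le1 .
\end{equation}
Let $S$ be uniformly distributed on the $\lambda_k$ sets of size at most $k$. Conditioning on $|S|$ shows that $\Pr(R\subseteq S)\le\kappa^{|R|}$ for every fixed $R\subseteq[n]$. A full or truncated block $G_q$ is therefore overloaded with probability at most
\[
\pi_q:=\binom{5q^2}{q/4+1}\kappa^{q/4+1}\le(20eq\kappa)^{q/4+1}.
\]
Since $20e^2<150$, equation~\eqref{eq:Q} gives $20eq\kappa\le e^{-1}$ for $q\le Q$. Consequently
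\begin{equation}\label{eq:pi}
\pi_q\le e^{-q/4}\qquad\text{and}\qquad
\pi_q\le(20eq\kappa)^2e^{1-q/4}\le C_1\kappa^2e^{-q/8},
\end{equation}
with an absolute constant $C_1$. Call the blocks before the first $G_Q$ \emph{initial}. The probability that some initial block is overloaded is at most
\begin{equation}\label{eq:initial}
2\kappa+\binom{66}2\kappa^2+C_1\kappa^2\sum_{q=8,16,\dots}e^{-q/8}\le2\kappa+C_2\kappa^2,
\end{equation}
where $C_2$ is again absolute. In the rest of the proof, $c\le1/2400$ is a sufficiently small absolute constant.

\emph{Part (a).} Let $Q$ be the power of two in $[8\log n,16\log n)$. It is at least $8$ and does not depend on $k$. Condition~\eqref{eq:Q} holds for all $k\le cn/\log n$. There are at most $n$ blocks of type $G_Q$. By~\eqref{eq:pi}, each is overloaded with probability at most $C_1\kappa^2/n$. Together with~\eqref{eq:initial}, this gives
\[
a_k\ge(1-2\kappa-C\kappa^2)\lambda_k\qquad\text{with }C=C_1+C_2 .
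\]
The factor is positive for small $c$, and Theorem~\ref{thm:main} yields the claim.

\emph{Part (b).} Let $Q$ be the largest power of two that satisfies~\eqref{eq:Q}. Then $Q>1/(300\kappa)\ge8$. By~\eqref{eq:pi},
\[
\pi_Q\le\delta:=e^{-1/(1200\kappa)} .
\]
The expected total size of the overloaded blocks of type $G_Q$ is at most $\delta n$. By Markov's inequality, this size exceeds $4\delta n$ with probability at most $1/4$. For small $c$, the probability in~\eqref{eq:initial} is also at most $1/4$.

So for at least $\lambda_k/2$ sets $S$, the deletion of at most $4\delta n$ elements leaves a set that overloads no block. The number of sets $S$ that can lead to the same result is at most
\[
\sum_{j\le4\delta n}\binom nj\le\Big(\frac e{4\delta}\Big)^{4\delta n}\le\exp\big(n\sqrt\delta\big),
\]
where we used that $\delta$ is small when $c$ is. Since $\sqrt\delta\le e^{-cn/k}$, we obtain $a_k\ge\frac12\exp(-ne^{-cn/k})\lambda_k$. Theorem~\ref{thm:main} completes the proof.
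\end{proof}

\subsection{Results for the discussion}

\begin{proof}[Proof of Proposition~\ref{prop:shallow}]
Identify $x\in\R^n$ with the monic polynomial of degree $n$ whose lower coefficients are $x$. Fix distinct positive nodes $t_{l,j}$ for $l\in[L]$ and $j\in[n]$. Evaluation at $t_{l,1},\dots,t_{l,n}$ is an affine bijection $E_l:\R^n\to\R^n$. Put
\[
h_1=\sigma\circ E_1,\qquad h_l=\sigma\circ E_l\circ E_{l-1}^{-1}\quad\text{for }l\ge2 .
\]

Let $|S_l|\le k$ for all $l$, so that $s=\sum_l|S_l|\le n/2$. Let $x_0$ correspond to the polynomial
\[
t^{\,n-2s}\prod_{l=1}^L\prod_{j\in S_l}(t-t_{l,j})^2 .
\]
It vanishes at the $s$ selected nodes and is positive at all other nodes. Let $w_l$ be the vector that the linear part of $E_l$ maps to the indicator vector $\one_{S_l}$. For $v\in\R^n$ and $l\ge1$, set
\[
x_l=x_0+\eps(v+w_1+\dots+w_{l-1}).
\]
We require $E_l(x_l)_j=-\eps$ for all $l$ and all $j\in S_l$. These equations do not depend on $\eps$, and they prescribe the values of the polynomial of degree less than $n$ with coefficients $v$ at $s$ distinct nodes. So they have a solution $v$.

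For small $\eps>0$, all other coordinates of $E_l(x_l)$ are positive. Then
\[
\sigma(E_l(x_l))=E_l(x_l)+\eps\one_{S_l}=E_l(x_{l+1}).
\]
By induction, the preactivation of layer $l$ at the input $x_1$ is $E_l(x_l)$. Thus all $\lambda_k^L$ patterns are attained. Lemma~\ref{lem:generic} and~\eqref{eq:upper} give the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trace}]
Write the folding as $g(x)=a+\sum_jv_j\sigma(\ell_j(x))$ with $v_j\in\R^d$ and $\ell_j(x)=w_j^\top x+b_j$. We first show that if $S\ne[n]$ is covered, then $S\cup\{j\}$ is uncovered for some $j\notin S$.

Let $x$ be the zero that belongs to $S$. The Jacobian $J=\sum_{j\notin S}v_jw_j^\top$ is invertible, so $d\le n-|S|$. The numbers $\tau_j=w_j^\top J^{-1}v_j$ satisfy
\[
\sum_{j\notin S}\tau_j=\operatorname{tr}(J^{-1}J)=d\le n-|S| .
\]
Hence $\tau_j\le1$ for some $j\notin S$. A zero $x'$ with inactive set $S\cup\{j\}$ would satisfy $J(x'-x)=v_j\ell_j(x')$. Multiplication by $w_j^\top J^{-1}$ gives
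\[
(1-\tau_j)\ell_j(x')=\ell_j(x)>0,
\]
which contradicts $\ell_j(x')<0$.

So every set of size at most $k-1$ is either uncovered or arises from an uncovered set by deleting one element. An uncovered set of size $i<k$ accounts in this way for at most $i+1\le k$ sets, and one of size $k$ accounts for $k$ sets. At least $\lambda_{k-1}/k$ sets of size at most $k$ are therefore uncovered. Finally,
\[
\lambda_k=\lambda_{k-1}+\frac{n-k+1}k\binom n{k-1}\le\frac{n+1}k\lambda_{k-1},
\]
so this number is at least $\lambda_k/(n+1)$.
\end{proof}

\end{document}
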